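# A short proof that the first and cross moment lower bound, once finite, converges under partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Edirisinghe and Ziemba for their first and cross moment lower bound. The setting is a two-stage stochastic linear program with complete fixed recourse, a feasible second-stage dual, and data affine in a random vector on a product of polytopes. Along nested partitions with vanishing diameters, the bound converges pointwise and epi-converges to the expected recourse function, provided that it is finite at some step. The proof uses linear programming duality and an estimate on basic solutions, and it shows that the error is at most of the order of the cell diameter. The finiteness proviso, tacit in the original statement, is necessary. It holds automatically when the random cost parameters have a rectangular domain, but may fail on a pyramid.

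*Keywords:* Two-stage stochastic programs; Moment bounds; Partitioning; Affine multipliers; Epi-convergence

## 1. Introduction

When a decision has to be taken before its consequences are known, the expected cost of later corrective action is often the hardest part of the model to evaluate. A common remedy is to bound this cost on each cell of a partition of the possible outcomes, and then to subdivide the cells. To justify such a procedure, one must show that the bounds approach the true expectation.

The model considered here is the two-stage program with fixed recourse

$$
Z^*:=\inf_{x\in X}\{c'x+E\phi(x)\},\qquad X:=\{x\in\mathbb R^{n_1}: Ax=b,\ x\ge 0\},
\tag{1}
$$

where $E\phi(x):=E[\phi(x,\xi,\eta)]$ and

$$
\phi(x,\xi,\eta):=\min\{q(\eta)'y : Wy=d(\xi),\ y\ge0\},\qquad d(\xi):=h(\xi)-T(\xi)x .
\tag{2}
$$

The dependence of $d$ on $x$ is suppressed. The $(m_2\times n_2)$-matrix $W$ is fixed, and $q$, $h$ and $T$ are affine. The random vector $\omega=(\xi,\eta)$ takes values in $\Omega=\Xi\times\Theta$, where $\Xi\subset\mathbb R^K$ and $\Theta\subset\mathbb R^L$ are polytopes. Its components may be dependent. Throughout, we assume complete recourse and dual feasibility:

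$$
\{Wy:y\ge0\}=\mathbb R^{m_2},
\tag{3}
$$

$$
\{\pi : W'\pi\le q(\eta)\}\neq\emptyset\quad\text{for all }\eta\in\Theta .
\tag{4}
$$

This is the setting of Edirisinghe and Ziemba [7]. They require dual feasibility with probability one and take $\Theta$ to be the support of $\eta$, which gives (4) because the dual feasible values of $\eta$ form a closed set. Under (3)–(4), one of finitely many bases is optimal in (2), so $\phi(x,\cdot,\cdot)$ is bounded and measurable. Hence $E\phi$ is a finite convex function on $\mathbb R^{n_1}$, and is therefore continuous.

Bounds that come from a discretized distribution are usually shown to converge by way of weak convergence of measures; see Birge and Wets [4] and Frauendorfer [8]. For a recent survey of bounding techniques, see Maggioni and Spinelli [10]. The lower bound of Edirisinghe and Ziemba [6] need not come from any distribution, and its convergence is the subject of Theorem 3.5 of [7]. The argument there has three parts:

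(i) The bound is rewritten as an infimum over $n_2$ auxiliary points of the cell.

(ii) These points are moved to a common position one at a time, invoking continuity of an auxiliary value function.

(iii) Epi-convergence is deduced from a separate monotonicity theorem and a result of Attouch and Wets [1].

The proof in this paper needs none of these steps. An affine multiplier is subtracted from the costs to make them nonnegative, and the reduced costs are rounded down to a constant on each cell. The error is then the change in the value of one ordinary linear program under a small change in its data.

One point about the statement needs care. In [7] the bound is written as a minimum and treated as finite, although the linear program defining it can be unbounded. With finiteness understood, the theorem is proved here in full, and finiteness at a single step suffices. If the value $-\infty$ is allowed, the theorem is false as printed (Example 4.2), and our proof covers every instance in which its conclusion holds.

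The closest later work concerns linear decision rules. Lower bounds from affine multipliers are the dual decision rule bounds of Kuhn, Wiesemann and Georghiou [9], and Lemma 2.1 identifies the bound of [6] as one of this type. Bertsimas, Shtern and Sturt [3, Theorem 2] showed, for a sample-based approximation with deterministic costs, that locally feasible affine rules are enough for asymptotic optimality. Our adjustment of the constant term of a feasible rule follows the same principle on the dual side. Dai and Ho [5] proved that locally feasible affine rules exist for all feasible recourse systems exactly when the domain is simple, and the geometric content of Section 4 is due to them. No result of these papers is assumed below.

Section 2 recalls the lower bound and writes down its dual. Section 3 proves convergence. Section 4, which is not needed for that proof, examines the finiteness proviso. Section 5 closes with some remarks.

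## 2. The lower bound and its dual

A *cell* is a Borel set $C=\Xi_C\times\Theta_C\subset\Omega$ of positive probability whose closure is a polytope. Write $E_C$ for expectation conditional on $C$, and $v^1,\dots,v^J$ for the vertices of the closure of $\Theta_C$. The bound of [6], applied to $C$, is

$$
\begin{aligned}
\phi_L^C(x):=\inf_{y^j\ge0}\quad&\sum_{j=1}^J q(v^j)'y^j\\
\text{s.t.}\quad&\sum_{j=1}^J Wy^j=E_C[d(\xi)],\\
&\sum_{j=1}^J v^j_l\,Wy^j=E_C[\eta_l\,d(\xi)],\qquad l=1,\dots,L .
\end{aligned}
\tag{5}
$$

Since $d$ is affine, the right-hand sides involve only first moments and the cross moments $E_C[\xi_k\eta_l]$. Expanding them gives formula (12) of [7].

Call an affine map $\pi:\mathbb R^L\to\mathbb R^{m_2}$ *admissible on $C$* if

$$
W'\pi(\eta)\le q(\eta)\quad\text{for all }\eta\in\Theta_C .
$$

This property does not involve $x$, and it passes to sub-cells.

**Lemma 2.1.** *For every cell $C$ and every $x$, with the convention $\sup\emptyset=-\infty$,*

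$$
\phi_L^C(x)=\sup\{E_C[\pi(\eta)'d(\xi)] : \pi\text{ admissible on }C\}\le E_C[\phi(x,\xi,\eta)] .
\tag{6}
$$

**Proof.** Attach multipliers $\pi^0,\dots,\pi^L$ to the constraints of (5), and put $\pi(\eta):=\pi^0+\sum_l\eta_l\pi^l$. The dual objective is $E_C[\pi(\eta)'d(\xi)]$. The dual constraints are $W'\pi(v^j)\le q(v^j)$ for all $j$, and they say exactly that $\pi$ is admissible.

The equality in (6) is thus linear programming duality, provided that (5) is feasible. To check this, write $\eta=\sum_j\lambda_j(\eta)v^j$ on $\Theta_C$, with affine functions $\lambda_j$ of any sign that sum to one. By (3) there are $y^j\ge0$ with $Wy^j=E_C[\lambda_j(\eta)d(\xi)]$, and these satisfy the constraints of (5).

Finally, weak duality in (2) gives $\pi(\eta)'d(\xi)\le\phi(x,\xi,\eta)$ on $C$ for every admissible $\pi$. This proves the inequality. □

## 3. Convergence of the lower bound

Let $\mathscr S^\nu$, $\nu=1,2,\dots$, be finite partitions of $\Omega$ into cells, each refining the one before, and suppose that

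$$
\delta_\nu:=\max_{C\in\mathscr S^\nu}\operatorname{diam}C\longrightarrow0 .
\tag{7}
$$

The lower bound at step $\nu$ is

$$
\phi_L^\nu(x):=\sum_{C\in\mathscr S^\nu}P(C)\,\phi_L^C(x).
$$

We use one standard fact about linear programs with nonnegative costs, and include its proof.

**Lemma 3.1.** *The function $V(d,s):=\min\{s'y: Wy=d,\ y\ge0\}$ is finite and Lipschitz on bounded subsets of $\mathbb R^{m_2}\times\mathbb R^{n_2}_+$.*

**Proof.** The program is feasible by (3) and bounded below by zero, so it has an optimal basic solution. Every basic solution of $Wy=d$ has norm at most $\kappa\|d\|$, where $\kappa$ is the largest norm of the inverse of a basis matrix of $W$. Let $y$ be an optimal basic solution for $(\hat d,\hat s)$, and let $z\ge0$ be a basic solution of $Wz=d-\hat d$. Then $y+z$ is feasible for $d$, so

$$
V(d,s)-V(\hat d,\hat s)\le(s-\hat s)'y+s'z\le\kappa\bigl(\|\hat d\|\,\|s-\hat s\|+\|s\|\,\|d-\hat d\|\bigr).
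$$

Interchanging the two pairs completes the proof. □

**Theorem 3.2** (cf. Edirisinghe and Ziemba [7, Theorem 3.5]). *Assume (3)–(4), and let the nested partitions $\mathscr S^\nu$ satisfy (7). Suppose that $\phi_L^\mu$ is finite at some point, for some index $\mu$. Then for every bounded set $B\subset\mathbb R^{n_1}$ there is a constant $M$ such that*

$$
0\le E\phi(x)-\phi_L^\nu(x)\le M\delta_\nu\qquad\text{for all }x\in B,\ \nu\ge\mu .
\tag{8}
$$

*In particular, $\phi_L^\nu$ converges pointwise and epi-converges to $E\phi$.*

**Proof.** By Lemma 2.1, each of the finitely many cells of $\mathscr S^\mu$ has an admissible map. Fix one for each. Let $x\in B$, $\nu\ge\mu$ and $C\in\mathscr S^\nu$, and let $\pi$ be the map fixed for the cell of $\mathscr S^\mu$ that contains $C$.

The reduced cost $s(\eta):=q(\eta)-W'\pi(\eta)$ is nonnegative on $\Theta_C$. Substituting $q=W'\pi+s$ in (2) gives

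$$
\phi(x,\xi,\eta)=\pi(\eta)'d(\xi)+V(d(\xi),s(\eta))\qquad\text{on }C .
\tag{9}
$$

Let $\underline s\ge0$ be the componentwise infimum of $s$ over $\Theta_C$, and let $\bar d:=E_C[d(\xi)]$. Take an optimal dual solution $\sigma$ for $V(\bar d,\underline s)$, so that $W'\sigma\le\underline s$ and $\sigma'\bar d=V(\bar d,\underline s)$. Then $\pi+\sigma$ is admissible on $C$, and Lemma 2.1 yields

$$
\phi_L^C(x)\ge E_C[\pi(\eta)'d(\xi)]+V(\bar d,\underline s).
\tag{10}
$$

Combining (6), (9) and (10),

$$
0\le E_C[\phi(x,\xi,\eta)]-\phi_L^C(x)\le E_C\bigl[V(d(\xi),s(\eta))-V(\bar d,\underline s)\bigr].
\tag{11}
$$

Only finitely many affine maps $s$ occur, and the coefficients of the affine map $d$ are bounded for $x\in B$. Hence the two pairs at which $V$ is evaluated in (11) lie in a fixed bounded subset of $\mathbb R^{m_2}\times\mathbb R_+^{n_2}$, and they differ by at most a fixed multiple of $\delta_\nu$. By Lemma 3.1, the right side of (11) is at most $M\delta_\nu$, with $M$ independent of $x$, $\nu$ and $C$. Averaging over the cells gives (8), and with it pointwise convergence.

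By (8) and the continuity of $E\phi$, we have $\phi_L^\nu(x^\nu)\to E\phi(x)$ whenever $x^\nu\to x$. This gives both the lower and the upper limit condition in the definition of epi-convergence. □

If no index $\mu$ as in the theorem exists, then $\phi_L^\nu\equiv-\infty$ for every $\nu$, whereas $E\phi$ is finite. The finiteness hypothesis is therefore necessary for either kind of convergence.

## 4. Finiteness of the lower bound

By Lemma 2.1, the bound is finite exactly when every cell has an admissible map. This is immediate if the costs are nonnegative on $\Theta$, since $\pi=0$ is then admissible. For general costs, the shape of $\Theta$ matters.

### 4.1. Rectangular and other simple domains

An $n$-dimensional polytope is *simple* if each vertex lies on exactly $n$ facets. The facets through any given point then have linearly independent normals. Simplices are simple, and so are the rectangles used in the implementation of [7]. The next result is a version of Dai and Ho [5, Theorem 2]. Its first part is the familiar interpolation on a simplex; see Bertsimas and Goyal [2].

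**Proposition 4.1.** *Assume (3)–(4). If $\Theta_C$ lies in a simplex $\Delta\subset\Theta$, then $\phi_L^C$ is finite. If $\Theta$ is simple, every cell of sufficiently small diameter has this property, so that (7) implies the finiteness hypothesis of Theorem 3.2.*

**Proof.** Use (4) to choose a dual feasible vector at each vertex of $\Delta$. An affine map $\pi$ with these values satisfies $W'\pi\le q$ throughout $\Delta$, and so is admissible on $C$.

Now let $\Theta$ be simple of dimension $n\ge1$, the case of a single point being trivial. Given a point of $\Theta$, choose coordinates $t_1,\dots,t_n$ on the affine hull, centered at that point, in which $\Theta$ is locally given by $t_1,\dots,t_k\ge0$ for some $0\le k\le n$. For small $\varepsilon>0$, the simplex

$$
\Bigl\{t:\ t_i\ge0\ \ (i\le k),\quad t_i\ge-\varepsilon\ \ (i>k),\quad \sum_{i=1}^n t_i\le\varepsilon\Bigr\}
$$

lies in $\Theta$ and is a neighborhood of the point relative to $\Theta$. The interiors of these simplices relative to $\Theta$ form an open cover of a compact set. Every subset of $\Theta$ whose diameter is less than a Lebesgue number of this cover lies in one of them. □

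### 4.2. A pyramidal domain

The following example shows that some proviso is needed for general polytopes. It is a square-based variant of the pyramid of Dai and Ho [5, Proposition 1], placed in the dual of the recourse problem.

**Example 4.2.** Let $\omega$ be uniformly distributed on $\Xi\times\Theta$, where

$$
\Xi=[0,1],\qquad\Theta=\{\eta\in\mathbb R^3:|\eta_1|+|\eta_2|\le\eta_3\le1\}.
$$

Take $T=0$, $h(\xi)=\xi$, and

$$
W=(1,\,1,\,-1,\,-1),\qquad q(\eta)=(\eta_3+\eta_2,\ \eta_3-\eta_2,\ \eta_1,\ -\eta_1)' .
$$

The dual constraints are

$$
|\eta_1|\le\pi\le\eta_3-|\eta_2| ,
\tag{12}
$$

so (3) and (4) hold, and $\phi(x,\xi,\eta)=\xi(\eta_3-|\eta_2|)$.

Enumerate the hyperplanes $\{\omega_i=a\}$ with $1\le i\le4$ and $a$ a nonzero rational. Start from the single cell $\Omega$. At step $\nu$, split each cell whose interior meets the $\nu$-th hyperplane into its parts with $\omega_i\le a$ and $\omega_i>a$. This gives nested partitions into cells of positive probability, and (7) holds.

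None of the hyperplanes passes through the origin. At each step, therefore, the cell $C$ containing the origin satisfies $\Theta_C\supset t\Theta$ for some $t>0$. By (12), a map admissible on $C$ would have

$$
\pi(\pm t,0,t)=t\qquad\text{and}\qquad\pi(0,\pm t,t)=0 .
$$

Both pairs of points have midpoint $(0,0,t)$, so no affine map takes these values. By Lemma 2.1, $\phi_L^\nu\equiv-\infty$ for every $\nu$. □

The argument of [7] does not detect this case because the continuity invoked in its step (ii) can fail. When all the auxiliary points equal $\hat\eta$, the program defining the auxiliary function, formula (24) of [7], is infeasible unless $\hat\eta_l\,E_C[d(\xi)]=E_C[\eta_l\,d(\xi)]$ for every $l$.

## 5. Concluding remarks

Once the first and cross moment bound is finite, its convergence under (3), (4) and (7) reduces to the single comparison (11). Two other properties discussed in [7] follow with little further work.

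First, the bounds increase under refinement [7, Theorem 3.3]. This is immediate from (6), since a map admissible on a cell may be used on each of its sub-cells.

Second, suppose that the hypotheses of Theorem 3.2 hold and that $x^\nu$ minimizes $c'x+\phi_L^\nu(x)$ over $X$, for $\nu\ge\mu$. Then

$$
c'x^\nu+\phi_L^\nu(x^\nu)\le Z^*\le c'x^\nu+E\phi(x^\nu).
$$

By (8), the two outer terms differ by $O(\delta_\nu)$ along any bounded subsequence. Every cluster point of $\{x^\nu\}$ therefore solves (1).

## References

[1] H. Attouch and R.J.-B. Wets, "Approximation and convergence in nonlinear optimization," in: O. Mangasarian, R. Meyer and S. Robinson, eds., *Nonlinear Programming 4* (Academic Press, New York, 1981) pp. 367–394.

[2] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Mathematical Programming* 134 (2012) 491–531.

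[3] D. Bertsimas, S. Shtern and B. Sturt, "Two-stage sample robust optimization," *Operations Research* 70 (2022) 624–640; arXiv:1907.07142.

[4] J.R. Birge and R.J.-B. Wets, "Designing approximation schemes for stochastic optimization problems, in particular for stochastic programs with recourse," *Mathematical Programming Study* 27 (1986) 54–102.

[5] L. Dai and C.P. Ho, "When is two-stage sample robust optimization asymptotically optimal? A simple perspective," arXiv:2608.22999 (2026).

[6] N.C.P. Edirisinghe and W.T. Ziemba, "Bounds for two-stage stochastic programs with fixed recourse," *Mathematics of Operations Research* 19 (1994) 292–313.

[7] N.C.P. Edirisinghe and W.T. Ziemba, "Implementing bounds-based approximations in convex-concave two-stage stochastic programming," *Mathematical Programming* 75 (1996) 295–325.

[8] K. Frauendorfer, *Stochastic Two-Stage Programming* (Springer, Berlin, 1992).

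[9] D. Kuhn, W. Wiesemann and A. Georghiou, "Primal and dual linear decision rules in stochastic and robust optimization," *Mathematical Programming* 130 (2011) 177–209.

[10] F. Maggioni and A. Spinelli, "A survey on bounding techniques for stochastic optimization problems," arXiv:2612.50172.
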